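\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ER}{\exists\mathbb{R}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{alg}[definition]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[GNEPs with few quadratic constraints]{On the complexity of quadratic generalized Nash equilibrium problems with few constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized Nash equilibrium problem with quadratic data and a fixed number of constraints has a KKT system of polynomial mixed volume. We determine when the existence of an equilibrium can be decided in polynomial time, without assuming genericity, convexity, compactness or a constraint qualification. If every player has at most one quadratic constraint besides linear ones, then a point on each connected component of the equilibrium set can be computed in polynomial time. If one player is allowed two quadratic constraints, then existence is complete for the existential theory of the reals. This already holds for two players, when the complex KKT variety is a single smooth quadric. We also show that existence can be decided in time $L^{O(k+1)}$, where $L$ is the input size and $k$ is a given bound on the dimension of the complex Fritz John variety. Under the exponential time hypothesis, the linear growth of this exponent is optimal.
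\end{abstract}

\maketitle

\section{Introduction}

Consider a game with $N$ players, in which player $i$ chooses a vector $x_i\in\R^{n_i}$. Put $x:=(x_1,\dots,x_N)$ and $n:=n_1+\dots+n_N$, and let $x_{-i}$ collect the choices of the opponents of player $i$. Given $x_{-i}$, this player faces the problem
\begin{equation}\label{eq:gnep}
\left\{\begin{array}{cl}
\min\limits_{x_i\in\R^{n_i}} & f_i(x_i,x_{-i})\\
\mathit{s.t.} & g_{i,j}(x_i,x_{-i})=0\ \ (j\in\mathcal E_i),\\
& g_{i,j}(x_i,x_{-i})\ge 0\ \ (j\in\mathcal I_i).
\end{array}\right.
\end{equation}
A global minimizer of \eqref{eq:gnep} is a \emph{best response}. A point $x$ at which every player uses a best response is a \emph{generalized Nash equilibrium} (GNE), and the \emph{generalized Nash equilibrium problem} (GNEP) asks for such a point. Applications and solution methods are surveyed in \cite{FK}.

We call the GNEP \emph{quadratic} if all $f_i$ and $g_{i,j}$ are polynomials in $x$ of total degree at most two with rational coefficients. The bit length of their dense encoding is denoted by $L$. The total number of constraints is denoted by $m$, where a shared constraint counts once for each player who has it. As in \cite{CNTZ}, a constraint of player $i$ is \emph{quasi-linear} if its function has the form $c^\top x_i+h(x_{-i})$ with a constant vector $c$. All other constraints are called \emph{quadratic constraints}. A player is \emph{convex} if, as functions of $x_i$, the objective is convex, the equality constraints are affine, and the inequality constraints are concave.

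Lee and Tang \cite{LT} solve GNEPs of polynomials by applying the polyhedral homotopy to the complex KKT system and then testing the real solutions for global optimality. If the number of computed solutions reaches the mixed volume, then no KKT point has been missed, and they prove that this count is attained for generic dense data. They ask how one can know, when the count falls short, that all GNEs have been found or that there is none. The finiteness of the KKT set for generic data is studied in \cite{NRT}. It also underlies the termination results for the semidefinite methods of \cite{NT,NTZ}. Local equilibria, the subject of another question in \cite{LT}, are treated in \cite{Local}.

The random quadratic games in \cite[Section 5.2]{LT} suggest a precise form of the completeness question. Each player there has one constraint, and the mixed volumes are small: $25$, $49$ and $81$ for two players with $n_i=2,3,4$. In fact, the mixed volume of a quadratic GNEP is $O(n^m)$, so for fixed $m$ the homotopy has polynomially many paths. Is the equilibrium problem itself then solvable in polynomial time, for all data?

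For a single optimization problem with few quadratic constraints, polynomial algorithms are known from the work of Barvinok \cite{Bar}, Grigoriev and Pasechnik \cite{GP}, and Bienstock \cite{Bie}. Trust region problems with a few additional linear constraints are solved in \cite{BM}. Degeneracy is more serious in a game. In optimization, the objective is constant on each connected component of the KKT set, so it suffices to test one point per component. In a game, one component may contain both equilibria and other points. On the negative side, universality \cite{Dat} and $\ER$-completeness \cite{SS} are known for problems about mixed equilibria of finite games with three players. Those games have cubic objectives and one constraint for each pure strategy, so they do not address our question.

We answer the question for every number of players $N\ge2$ and every fixed distribution of constraints among them. The results are as follows.
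\begin{itemize}
\item Fix the numbers of quadratic and of quasi-linear constraints allowed to each player. Existence of a GNE is decidable in polynomial time if no player is allowed two quadratic constraints, and it is $\ER$-complete otherwise (Theorem~\ref{thm:dichotomy}).

\item For fixed $m$, suppose that each player is convex or has at most one quadratic constraint. Then we compute a point on every connected component of the set of GNEs in polynomial time. We also decide whether this set is finite, and list it if so (Theorem~\ref{thm:alg}). No regularity is assumed.

\item Any system of homogeneous quadratic inequalities can be realized by the equilibria of a two-player game with two constraints in total (Theorem~\ref{thm:real}). Hence, unless $\mathrm{NP}=\mathrm{coNP}$, nonexistence has no certificates that can be checked in time polynomial in the input size and the mixed volume.

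\item For fixed $m$, existence is decidable in time $L^{O(k+1)}$ if the complex Fritz John variety is known to have dimension at most $k$. The exponent cannot be $o(k)$ under the exponential time hypothesis (Theorem~\ref{thm:dim}).
\end{itemize}

Section~\ref{sc:pre} states the results that we use. Section~\ref{sc:alg} gives the polynomial time algorithm. Section~\ref{sc:two} treats players with two quadratic constraints, and Section~\ref{sc:dim} treats the dimension of the Fritz John variety.

\section{Preliminaries}\label{sc:pre}

Throughout, $m$ is fixed and $n\ge 2$. A number of objects, a degree or a dimension is called \emph{bounded} if it is at most a function of $m$. The constants in $O(\cdot)$ may depend on $m$. Running times count bit operations.

\subsection{Optimality conditions and the mixed volume}

Every GNE satisfies the \emph{Fritz John conditions}: for each $i$ there is a nonzero vector $(\lambda_{i,0},(\lambda_{i,j})_j)$ such that
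\begin{equation}\label{eq:fj}
\begin{gathered}
\lambda_{i,0}\nabla_{x_i}f_i(x)=\sum\nolimits_{j}\lambda_{i,j}\nabla_{x_i}g_{i,j}(x),\\
g_{i,j}(x)=0\ \ (j\in\mathcal E_i),\qquad \lambda_{i,j}g_{i,j}(x)=0\ \ (j\in\mathcal I_i).
\end{gathered}
\end{equation}
The points $x\in\C^n$ that satisfy \eqref{eq:fj} with complex multipliers form the \emph{complex Fritz John variety}. Setting all $\lambda_{i,0}=1$ gives the \emph{complex KKT system}.

For a quadratic GNEP, the KKT system has $n$ equations of bidegree at most $(1,1)$ in $(x,\lambda)$ and $m$ equations of bidegree at most $(2,1)$. By monotonicity, its mixed volume is at most the coefficient of $\alpha^n\beta^m$ in $(\alpha+\beta)^n(2\alpha+\beta)^m$. Thus
\begin{equation}\label{eq:mv}
MV\le 2^m\binom{n+m}{m},
\end{equation}
also when constant terms are added to the supports.

\subsection{Algorithms in real algebraic geometry}

Real algebraic points are encoded by real univariate representations \cite{BPR}. We use two algorithms.

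\begin{theorem}[{\cite[Theorem 1.2]{GP}}]\label{thm:gp}
Let $Q:\R^\nu\to\R^p$ have components of degree at most two, and let $\phi$ be a polynomial of degree $d$ on $\R^p$. Suppose that all coefficients lie in a subring $D$ of $\R$. With $(d\nu)^{O(p)}$ arithmetic operations and comparisons in $D$, one can compute a finite subset of $\{\xi:\phi(Q(\xi))=0\}$ that meets each connected component. The representations have degree $(d\nu)^{O(p)}$. For $D=\mathbb Z$, all bit lengths are at most $(d\nu)^{O(p)}$ times that of the input.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{Ren}}]\label{thm:ren}
Consider a sentence over $\R$ with $\omega$ quantifier blocks of sizes $k_1,\dots,k_\omega$ and $s$ integer polynomials of degree at most $d$, where $d\ge2$. It can be decided in time $(sd)^{2^{O(\omega)}k_1\cdots k_\omega}$ times a polynomial in its bit length.
\end{theorem}

The class $\ER$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial systems. It contains NP. A problem is in $\ER$ if its positive instances have real witnesses that can be verified in polynomial time on a real RAM \cite{EHM}. Deciding whether a system of quadratic equations has a solution in the unit ball is $\ER$-complete \cite{Sch}.

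\subsection{Pairs of quadratic functions}

The inequality case of the next result is the S-lemma \cite{PT}. The equality case is contained in \cite{XWS}.

\begin{theorem}\label{thm:slemma}
Let $F,G$ be real polynomials of degree at most two.
\begin{enumerate}
\item If $G$ takes a negative value and $F\ge0$ on $\{G\le0\}$, then $F+\mu G\ge0$ everywhere for some $\mu\ge0$.
\item If $G$ takes both signs and has a nonzero Hessian, and $F\ge0$ on $\{G=0\}$, then $F+\mu G\ge0$ everywhere for some $\mu\in\R$.
\end{enumerate}
\end{theorem}

Let $H_0,H_1$ be quadratic forms on a finite-dimensional real space $E$, with bilinear forms $H_j(\cdot,\cdot)$. We call vectors or subspaces \emph{$H$-orthogonal} if they are orthogonal for both forms.

\begin{theorem}\label{thm:pencil}
\begin{enumerate}
\item If no vector makes both $H_0$ and $H_1$ negative, then some convex combination of them is positive semidefinite.
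\item $E$ is a direct sum of pairwise $H$-orthogonal subspaces with the following property. On a summand of dimension $s$, every form $\alpha H_0+\beta H_1$ with $(\alpha,\beta)\ne0$ has at least $\lfloor (s-1)/2\rfloor$ negative eigenvalues.
\end{enumerate}
\end{theorem}

Part (1) is Yuan's lemma \cite{Yuan}. Part (2) is read off from the canonical form of a real symmetric pencil \cite[Theorem 9.2]{LR}, as follows. On a singular block of size $2e+1$, all these forms have $e$ negative eigenvalues. On a block of size $2e$ with nonreal eigenvalues, they are all nonsingular and have signature $(e,e)$. On a real Jordan block of size $s$, each is a nonsingular antitriangular Hankel matrix of size $s$, or one of size $s-1$ bordered by zeros.

\section{An algorithm for finding GNEs}\label{sc:alg}

This section proves the following theorem. The number of players and their dimensions are part of the input.

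\begin{theorem}\label{thm:alg}
Fix $m$. Consider quadratic GNEPs with at most $m$ constraints, in which each player is convex or has at most one quadratic constraint. In deterministic time $L^{O(1)}$, one can compute a finite set of GNEs that meets every connected component of the set of GNEs, and decide whether it contains all GNEs. The number of components and the algebraic degrees of the computed points are $n^{O(1)}$.
\end{theorem}

The definition of a GNE quantifies universally over deviations. We replace this quantifier by an existential condition that involves boundedly many quadratic polynomials, so that Theorem~\ref{thm:gp} applies. A convex Lagrangian is not a sufficient supply of certificates, even in one variable.

\begin{example}
The minimizer of $-2y^2-y$ subject to $y^2\le1$ and $y\le0$ is $y=-1$. Its multipliers are $3/2$ and $0$, so the Lagrangian is strictly concave. The points of $[-1,1]$ with a smaller objective form the interval $(1/2,1]$, which the inactive linear constraint removes.
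\end{example}

\subsection{Short conditions}

We work with $x$ and a vector $\xi$ of $O(n)$ auxiliary variables. A \emph{scalar} is a rational polynomial of degree at most two in $(x,\xi)$. An \emph{affine vector} is a vector of rational polynomials of degree at most one.

\begin{definition}
A condition is \emph{short} if it can be rewritten, in time $L^{O(1)}$, as
\[
\exists\,\xi:\quad \Phi\big(Q_1(x,\xi),\dots,Q_p(x,\xi)\big).
\]
Here $p$ is bounded, the $Q_j$ are scalars, and $\Phi$ is a Boolean combination of boundedly many sign conditions on polynomials of degree $n^{O(1)}$.
\end{definition}

Short conditions are closed under boundedly many conjunctions and disjunctions, and under existential quantification over boundedly many vectors. We use three further rules.
\begin{itemize}
\item[(S1)] A first-order formula of bounded size and degree whose parameters are scalars is short, by quantifier elimination.
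\item[(S2)] Let $v_1,\dots,v_p$ be boundedly many affine vectors, and let $\sigma_1,\dots,\sigma_p$ be polynomials of bounded degree in boundedly many scalars. Then the vector equation $\sum_a\sigma_av_a=0$ is short, since it is equivalent to $\sum_{a,b}\sigma_a\sigma_b\,v_a^\top v_b=0$.
\item[(S3)] A real algebraic number of degree $n^{O(1)}$, computable in time $L^{O(1)}$, may be used as a scalar. We introduce a variable for it and impose its defining equation and an isolating interval.
\end{itemize}
If a player's deviation is restricted to the span of boundedly many affine vectors, then the coefficients of the restricted objective and constraints are scalars. By (S1), the absence of an improving deviation in that span is a short condition. The next lemma supplies such spans when only one Hessian is involved.

\begin{lemma}\label{lm:one}
Let $C$ be a rational symmetric matrix and let $c_1,\dots,c_p$ be affine vectors. One can compute in polynomial time at most $5p+2$ affine vectors whose span $U$ has the following property, for all values of the variables. For every $z$ there is $z'\in U$ with
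\[
z'^\top Cz'=z^\top Cz,\qquad c_j^\top z'=c_j^\top z\quad(j=1,\dots,p).
\]
\end{lemma}

\begin{proof}
Diagonalize $C$ by a rational congruence. The space becomes $E_+\oplus E_-\oplus E_0$, where $C$ is positive definite, negative definite and zero, respectively. Use the inner product $\pm C$ on $E_\pm$ and any rational inner product on $E_0$. On each summand, the functionals $c_j^\top$ are represented by $p$ affine vectors. Take these $3p$ vectors, together with $\min\{p+1,\dim E_\pm\}$ independent constant vectors from each of $E_\pm$.

On each summand, split the component of $z$ into its projection onto the span of the representing vectors and a remainder. On $E_0$, delete the remainder. If $E_\pm\subseteq U$, change nothing there. Otherwise $\dim(U\cap E_\pm)\ge p+1$, and we replace the remainder by a vector of the same norm in $U\cap E_\pm$ that is orthogonal to the representing vectors. This gives $z'$.
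\end{proof}

\subsection{Two quadratic inequalities on a polyhedral cone}

Let $H=(H_0,H_1)$ be a pair of quadratic forms on $E$, and put
\[
\Omega:=\{Y\in E\mid H_0(Y)<0,\ H_1(Y)<0\}.
\]
The topology of such sets is studied in \cite{AL} through the inertia of the pencil. We need something more explicit: a small subspace that can be certified to meet every component.

\begin{definition}\label{df:witness}
A subspace $U\subseteq E$ is a \emph{witness} if one of the following holds.
\begin{enumerate}
\item[(a)] $\dim U=2$, and both forms are negative definite on $U$.
\item[(b)] $\dim U\le12$, $U$ meets $\Omega$, and $U$ has an $H$-orthogonal complement in $E$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:witness}
If $\Omega\neq\emptyset$, then a witness exists. Every witness meets every connected component of $\Omega$.
\end{lemma}

\begin{proof}
Take $Y\in\Omega$, and decompose $E$ as in Theorem~\ref{thm:pencil}(2). Suppose that some summand has dimension at least $7$. Then every convex combination of $H_0,H_1$ has at least three negative eigenvalues. The vectors $H$-orthogonal to $Y$ form a subspace of codimension at most two, so no convex combination is positive semidefinite on it. By Theorem~\ref{thm:pencil}(1), this subspace contains some $Y'\in\Omega$. The span of $Y,Y'$ satisfies (a).

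Otherwise all summands have dimension at most $6$. Let $Y_a$ be the components of $Y$, so that $H(Y)=\sum_aH(Y_a)$ in $\R^2$. By Carath\'eodory's theorem for cones, $H(Y)=\sum_ac_aH(Y_a)$ with $c_a\ge0$ and at most two $c_a$ nonzero. Then $\sum_a\sqrt{c_a}\,Y_a\in\Omega$, and the sum of the corresponding summands satisfies (b).

Now let $U$ be any witness and let $Y\in\Omega$. We join $Y$ to $U$ by a path in $\Omega$. In case (a), choose a nonzero $u\in U$ with $H_0(Y,u)=0$ and $H_1(Y,u)\le0$. The segment from $Y$ to $u$ lies in $\Omega$.

In case (b), write $Y=u+w$ with $u\in U$ and $w$ in the complement, and fix $u'\in U\cap\Omega$. There are three possibilities.

\textbf{Case 1.} Both entries of $H(w)$ are nonnegative. Then $u+\gamma w\in\Omega$ for $0\le\gamma\le1$.

\textbf{Case 2.} Both entries are negative. Since $H(\gamma u+w)=\gamma^2H(Y)+(1-\gamma^2)H(w)$, we can move from $Y$ to $w$. The segment from $w$ to $u'$ lies in $\Omega$ by orthogonality.

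\textbf{Case 3.} Exactly one entry is negative. After relabeling and scaling the forms, $H_0(w)=-1$ and $b:=H_1(w)\ge0$. The form $H_*:=H_1+bH_0$ vanishes at $w$. Hence $H_*(u)=H_*(Y)<0$, and also $H_*(u')<0$. Replace $u'$ by $-u'$ if necessary, so that $H_*(u,u')\le0$. For $s\in[0,1]$ put
\[
v(s):=(1-s)u+su',\quad \rho(s):=\frac{H_*(v(s))}{H_*(u)}>0,\quad \varphi(s):=H_0(v(s))-\rho(s)H_0(Y).
\]
Then $\varphi(0)=1$. As long as $\varphi(s)\ge0$, let $Y(s):=v(s)+\sqrt{\varphi(s)}\,w$. The values of $H_0$ and $H_*$ at $Y(s)$ are $\rho(s)$ times their values at $Y$. So $H(Y(s))=\rho(s)H(Y)$, and $Y(s)\in\Omega$. If $\varphi$ has a zero, the path reaches $U$. Otherwise it ends at a point $u'+\gamma w\in\Omega$. Since $H(u'+\gamma w)$ is affine in $\gamma^2$ and $u'\in\Omega$, we can then decrease $\gamma$ to zero inside $\Omega$.
\end{proof}

We apply this lemma face by face, as is done with local minimizers of trust region problems in \cite{BM}. Let $\ell_0,\dots,\ell_r$ be linear forms on $E$. For $J\subseteq\{0,\dots,r\}$, put
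\[
K:=\{Y\mid \ell_j(Y)\ge0\text{ for all }j\},\qquad E_J:=\{Y\mid \ell_j(Y)=0\text{ for }j\in J\}.
\]

\begin{lemma}\label{lm:cone}
The set $\Omega\cap K$ is empty if and only if, for each $J$, one of the following holds.
\begin{enumerate}
\item[(i)] A convex combination of $H_0,H_1$ is positive semidefinite on $E_J$.
\item[(ii)] The restriction of $H$ to $E_J$ has a witness $U$ with $U\cap\Omega\cap K=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega\cap K=\emptyset$. If $\Omega\cap E_J$ is empty, Theorem~\ref{thm:pencil}(1) gives (i). If not, Lemma~\ref{lm:witness} gives (ii).

Conversely, suppose that $\Omega\cap K\ne\emptyset$. Choose $Y$ in it for which $J:=\{j\mid\ell_j(Y)=0\}$ is maximal. Then (i) fails for $J$. Let $\Gamma$ be the component of $\Omega\cap E_J$ that contains $Y$. By maximality, the forms $\ell_j$ with $j\notin J$ are positive on $\Gamma\cap K$. So $\Gamma\cap K$ is open and closed in $\Gamma$, which gives $\Gamma\subseteq K$. Every witness in $E_J$ meets $\Gamma$, so (ii) fails too.
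\end{proof}

\subsection{Certifying best responses}

\begin{lemma}\label{lm:short}
If player $i$ is convex or has at most one quadratic constraint, then the condition that $x_i$ is a best response to $x_{-i}$ is short.
\end{lemma}

\begin{proof}
Feasibility of $x_i$ is short, and we assume it from now on. Put $F(y):=f_i(y,x_{-i})-f_i(x)$. Call $y$ \emph{improving} if it is feasible for player $i$ and $F(y)<0$.

\textbf{Convex players.} We use feasible directions as in \cite{BBZ}. Split each equality into two inequalities. Write the constraints as $G_j\le0$, with gradients $\gamma_j$ at $x_i$ and constant Hessians $B_j\succeq0$. By convexity, an improving point exists exactly when there is a feasible direction of descent. This means that for some set $J$ of constraints, some $d\in N_J:=\bigcap_{j\in J}\ker B_j$ satisfies
\[
\nabla_{x_i}f_i(x)^\top d<0,\quad \gamma_j^\top d\le0\ \ (j\in J\text{ active}),\quad \gamma_j^\top d<0\ \ (j\notin J\text{ active}).
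\]
We may restrict $d$ to the span of the orthogonal projections of $\nabla_{x_i}f_i(x)$ and the $\gamma_j$ onto $N_J$. These projections are affine vectors, so (S1) applies.

\textbf{Players with at most one quadratic constraint.} Write this constraint as $G\le0$ or $G=0$, with $G$ identically zero if there is none. After a rational linear change of coordinates, $y=(t,z)$, where $\dim t\le m$ and the quasi-linear constraints involve only $t$. They define a nonempty polyhedron $P$ by at most $2m$ inequalities whose coefficients are scalars. Write
\[
F=z^\top Az+2a(t)^\top z+\alpha(t),\qquad G=z^\top Bz+2b(t)^\top z+\beta(t).
\]
The matrices $A,B$ are constant. We have $a(t)=a_0+\sum_jt_ja_j$ and $b(t)=b_0+\sum_jt_jb_j$ with affine vectors $a_j,b_j$, and the coefficients of $\alpha,\beta$ are scalars.

If $A,B$ are linearly dependent, they are multiples of one rational matrix $C$. Lemma~\ref{lm:one}, applied to $C$ and all $a_j,b_j$, restricts $z$ to a span of bounded dimension, and (S1) finishes the proof. So assume that $A,B$ are independent.

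Call $\mu=(\mu_0,\mu_1)$ \emph{admissible} if $\mu_0\ge0$ and, when the constraint is $G\le0$, also $\mu_1\ge0$. Let
\[
\Lambda:=\{\mu\text{ admissible}\mid \mu_0A+\mu_1B\succeq0\}.
\]
This closed convex cone does not depend on $x$, and it is pointed because $A,B$ are independent. For $t\in P$, consider the statement
\begin{equation}\label{eq:slice}
\text{some nonzero }\mu\in\Lambda\text{ satisfies }\mu_0F(t,z)+\mu_1G(t,z)\ge0\text{ for all }z.
\end{equation}
An admissible $\mu$ with this inequality automatically lies in $\Lambda$.

If \eqref{eq:slice} fails, then $G(t,\cdot)$ takes a negative value, and in the equality case also a positive value. Since $B\ne0$, Theorem~\ref{thm:slemma} shows that some $(t,z)$ is improving.

If \eqref{eq:slice} holds and $(t,z)$ is improving, then $\mu_1G(t,z)\le0$ and $F(t,z)<0$ force $\mu_0=0$ and $G(t,z)=0$. So $z$ minimizes $\mu_1G(t,\cdot)$, and $Bz+b(t)=0$. With $B^+$ the pseudoinverse, it follows that
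\[
z\in Z_0:=\operatorname{span}\{B^+b_j\}_j+\ker B .
\]
Therefore $x_i$ is a best response if and only if
\begin{itemize}
\item[(I)] no point $(t,z)$ with $z\in Z_0$ is improving, and
\item[(II)] statement \eqref{eq:slice} holds for all $t\in P$.
\end{itemize}

To see that (I) is short, write $z=\sum_j\sigma_jB^+b_j+z'$ with $z'\in\ker B$. Then $F$ and $G$ depend on $z'$ only through $z'^\top Az'$ and the inner products of $z'$ with $a_j$, $b_j$ and $AB^+b_j$. Apply Lemma~\ref{lm:one} on $\ker B$, and then (S1).

It remains to treat (II). If $\Lambda=\{0\}$, it is false for every $x$. Otherwise $\Lambda$ is generated by two unit vectors $\mu',\mu''$, which may coincide. The cone is defined by sign conditions on the coefficients of a characteristic polynomial in two parameters. Hence $\mu',\mu''$ have degree $n^{O(1)}$ and can be computed in polynomial time \cite{BPR}, so (S3) applies to them.

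The functions $\mu_0'F+\mu_1'G$ and $\mu_0''F+\mu_1''G$ are convex in $z$. By the convex theorem of the alternative \cite[Theorem 21.1]{Roc}, statement \eqref{eq:slice} fails exactly when both are negative at some $z$. Homogenize them with a new variable $y_0$, to obtain forms $H_0,H_1$ in $Y=(y_0,t,z)$. Let $\ell_0:=y_0$, and let $\ell_1,\dots,\ell_r$ be the homogenized inequalities of $P$. Since $P\neq\emptyset$, the points with $y_0>0$ are dense in $K$. Since $\Omega$ is open, (II) is equivalent to $\Omega\cap K=\emptyset$.

We now check that both alternatives of Lemma~\ref{lm:cone} are short. There are boundedly many sets $J$. In the matrices of the homogenized $F$ and $G$, only the row and column of $y_0$ depend on $x$. Their diagonal entry is a scalar, and their other entries form an affine vector. So for vectors $v,v'$ of auxiliary variables, $H_j(v,v')$ and $\ell_j(v)$ are polynomials of bounded degree in scalars. Likewise, the covectors $H_j(v,\cdot)$ and $\ell_j$ are sums of the kind allowed in (S2).

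For (i), let $Z$ be the space of the $z$ coordinates. It lies in $E_J$ with codimension at most $m+1$, and every convex combination $H_\theta$ of $H_0,H_1$ is positive semidefinite on $Z$. Thus $H_\theta$ is positive semidefinite on $E_J$ if and only if $Z$ has a complement in $E_J$ that is orthogonal to $Z$ for $H_\theta$ and on which $H_\theta\ge0$. Introduce $\theta$ and a basis of this complement as auxiliary variables. Orthogonality to $Z$ consists of boundedly many equations of type (S2). Being a basis of a complement is a condition on the $(y_0,t)$ coordinates. This condition and nonnegativity are of type (S1).

For (ii), introduce a basis $v_1,\dots,v_p\in E_J$ of $U$, where $p\le12$. The conditions in Definition~\ref{df:witness}(a), and the conditions $U\cap\Omega\ne\emptyset$ and $U\cap\Omega\cap K=\emptyset$, are of type (S1). Finally, $U$ has an $H$-orthogonal complement in $E_J$ if and only if there are covectors $\phi_1,\dots,\phi_p$ with $\phi_a(v_b)=\delta_{ab}$ and
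\[
H_0(v_a,\cdot),\ H_1(v_a,\cdot)\in\operatorname{span}\big(\{\phi_1,\dots,\phi_p\}\cup\{\ell_j\mid j\in J\}\big)\qquad(a=1,\dots,p).
\]
Indeed, the complement is the common kernel of the $\phi_a$ in $E_J$. With auxiliary variables for the $\phi_a$ and for the coefficients, these conditions are of types (S1) and (S2).
\end{proof}

The lemma leads to the following procedure.

\begin{alg}\label{ag:main}
For a GNEP as in Theorem~\ref{thm:alg}, proceed as follows.
\begin{itemize}
\item[Step 0] If some player without constraints has a nonconvex objective, report that there is no GNE and stop. Otherwise, collect the equations $\nabla_{x_i}f_i(x)=0$ of all players without constraints into one vector equation.
\item[Step 1] Add the short condition of Lemma~\ref{lm:short} for each of the other players. There are at most $m$ of them.
\item[Step 2] Rewrite the result as one equation $\phi(Q(x,\xi))=0$. To do so, replace each strict inequality $\psi>0$ by $\sigma^2\psi=1$ with a new variable $\sigma$. Use sums of squares for conjunctions and products for disjunctions.
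\item[Step 3] Apply Theorem~\ref{thm:gp}, and let $S$ be the set of the $x$-parts of its output. If $S=\emptyset$, report that there is no GNE and stop.
\item[Step 4] For each coordinate $x_{i,j}$, compute a nonzero univariate polynomial $\pi_{i,j}$ that vanishes at this coordinate of every point of $S$. Test, as in Steps 2 and 3, whether some GNE satisfies $\pi_{i,j}(x_{i,j})\ne0$. Output $S$, and declare it complete if all answers are negative.
\end{itemize}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The set of GNEs is the projection of the zero set in Step 2. The map $Q$ has boundedly many components and $O(n)$ variables, and $\phi$ has degree $n^{O(1)}$. By Theorem~\ref{thm:gp}, Step 3 takes time $L^{O(1)}$ and returns $n^{O(1)}$ points of degree $n^{O(1)}$. Each component of the projection contains the image of a component of the zero set, so it meets $S$.

The polynomials $\pi_{i,j}$ are obtained from resultants and have degree $n^{O(1)}$, so Step 4 also takes polynomial time. If all its answers are negative, then the set of GNEs is finite. Its components are then points, and it equals $S$. A positive answer exhibits a GNE outside $S$.
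\end{proof}

\section{Players with two quadratic constraints}\label{sc:two}

We now show that Theorem~\ref{thm:alg} is sharp, by the following construction.

\begin{theorem}\label{thm:real}
Let $q_1,\dots,q_r$ be rational quadratic forms on $\R^\nu$, where $\nu\ge2$. One can construct in polynomial time a two-player quadratic game with $O(r\nu)$ variables, a positive definite rational form $W$ on $\R^\nu$, and an injective rational affine map $\iota$, with the following properties.
\begin{enumerate}
\item The first player has no constraints. The second player has two convex quadratic inequality constraints that do not involve the first player. They define a compact set and satisfy Slater's condition.
\item The complex Fritz John variety and the set of complex KKT points both equal $\iota(\{u\in\C^\nu\mid W(u)=1\})$.
\item The set of GNEs is $\iota(\{u\in\R^\nu\mid W(u)=1,\ q_1(u)\le0,\dots,q_r(u)\le0\})$.
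\end{enumerate}
\end{theorem}

Together with Section~\ref{sc:alg}, it gives the classification.

\begin{theorem}\label{thm:dichotomy}
Fix $N\ge2$ and nonnegative integers $m_i',m_i''$ for $i=1,\dots,N$. Consider quadratic GNEPs in which player $i$ has at most $m_i'$ quadratic and $m_i''$ quasi-linear constraints. Deciding whether a GNE exists is in $\mathrm P$ if $m_i'\le1$ for all $i$, and is $\ER$-complete otherwise.
\end{theorem}

The idea is to make the second player select the largest of the numbers $0,q_1(u),\dots,q_r(u)$, where $u$ is the strategy of the first player. We first store all the forms in one rational function.

Put $q_0:=0$, and scale the forms so that $|q_k(u)|\le\|u\|^2/4$. Define nodes $a_k:=10k$ for $k=0,\dots,r$. For each label $l=(k,\pm)$, put
\[
b_l:=a_k\pm1,\qquad h_l(\tau):=(\tau-b_l)^2+1 .
\]

\begin{lemma}\label{lm:interp}
One can compute in polynomial time rational symmetric matrices $S_l$ with $\frac12I\preceq S_l\preceq\frac32I$ such that $R_u(\tau):=\sum_lu^\top S_lu/h_l(\tau)$ satisfies
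\begin{equation}\label{eq:interp}
R_u(a_k)=u^\top u+q_k(u),\qquad R_u'(a_k)=0\qquad(k=0,\dots,r).
\end{equation}
Moreover, $R_u(\tau)\le4\|u\|^2$ and $|R_u''(\tau)|\le8\|u\|^2$ for all real $u$ and $\tau$.
\end{lemma}

\begin{proof}
For $R=\sum_ls_l/h_l$, consider the linear map from $(s_l)$ to the numbers $R(a_k)\pm R'(a_k)$. The two terms with labels $(k,+)$ and $(k,-)$ together contribute exactly $s_{(k,\pm)}$. So the matrix of the map is $I+\Delta$, where $\Delta$ collects the contributions of the other nodes.

We have $|(1/h_l)'|\le1/h_l$. For each $j\ge1$, at most four labels belong to the nodes $a_{k\pm j}$, and they satisfy $|a_k-b_l|\ge9j$. Hence each absolute row sum of $\Delta$ is at most $\sum_{j\ge1}8/(81j^2)<1/6$. So $V:=(I+\Delta)^{-1}$ exists, and the absolute row sums of $V-I$ are at most $1/5$.

Let $Q_k$ be the matrix of $q_k$, and define
\[
S_l:=\sum\nolimits_{k,\pm}V_{l,(k,\pm)}\,(I+Q_k).
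\]
Then \eqref{eq:interp} holds. The eigenvalues of $S_l$ lie between $\frac45-\frac65\cdot\frac14=\frac12$ and $\frac65\cdot\frac54=\frac32$.

The points $b_l$ form two progressions of step $10$. Therefore
\[
\sum_l\frac1{h_l(\tau)}\le2\Big(1+2\sum_{j\ge1}\frac1{(10j-5)^2}\Big)<2.2,
\]
and $R_u\le4\|u\|^2$. The last bound follows from $|(1/h_l)''|\le2/h_l$.
\end{proof}

The second player chooses $t\in\R$, $y=(y_0,\dots,y_r)\in\R^{r+1}$, and a vector $w_l\in\R^\nu$ for each label. Write $\|v\|_l^2:=v^\top S_lv$ and $T:=10r+2$, and put
\begin{align*}
P_0&:=\sum\nolimits_ky_k^2+\sum\nolimits_l\|w_l\|_l^2,\qquad \sigma:=1-P_0,\\
P_1&:=\sum\nolimits_ka_ky_k^2+\sum\nolimits_lb_l\|w_l\|_l^2,\\
P_2&:=\sum\nolimits_ka_k^2y_k^2+\sum\nolimits_l(b_l^2+1)\|w_l\|_l^2 .
\end{align*}
The problem of the second player is
\begin{equation}\label{eq:second}
\left\{\begin{array}{cl}
\min\limits_{t,y,w} & f_2:=P_2-t^2+2T^2\sigma-2\sum_lu^\top S_lw_l\\
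\mathit{s.t.} & T\sigma+(P_1-t)\ge0,\quad T\sigma-(P_1-t)\ge0 .
\end{array}\right.
\end{equation}
All $|a_k|$ and $|b_l|$ are less than $T$, so both constraints are convex. The origin satisfies them strictly. At a feasible point, $P_0\le1$ and $|t|\le|P_1|+T\sigma\le T$, so the feasible set is compact. Put $W_k(u):=\sum_l\|u\|_l^2/h_l(a_k)^2$.

\begin{lemma}\label{lm:select}
Suppose that $\|u\|^2\le1/32$. The minimizers of \eqref{eq:second} are exactly the points
\begin{equation}\label{eq:points}
t=a_k,\qquad w_l=u/h_l(a_k),\qquad y_k=\pm\sqrt{1-W_k(u)},\qquad y_j=0\ \ (j\ne k),
\end{equation}
where $k\in\{0,\dots,r\}$ maximizes $q_k(u)$.
\end{lemma}

\begin{proof}
Let $e_l:=\|w_l-u/h_l(t)\|_l^2$. We have
\[
P_2-t^2=(P_2-2tP_1+t^2P_0)+2t(P_1-t)+t^2\sigma ,
\]
and the first bracket equals $\sum_j(t-a_j)^2y_j^2+\sum_lh_l(t)\|w_l\|_l^2$. Completing squares gives
\begin{equation}\label{eq:identity}
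f_2+R_u(t)=\sum_j(t-a_j)^2y_j^2+\sum_lh_l(t)e_l+2t(P_1-t)+(t^2+2T^2)\sigma .
\end{equation}

For any $k$, the points \eqref{eq:points} are real, since $W_k(u)\le R_u(a_k)\le1/8$. They satisfy $\sigma=0$ and
\[
P_1-t=\sum_l\frac{(b_l-a_k)\|u\|_l^2}{h_l(a_k)^2}=\frac12R_u'(a_k)=0 .
\]
So they are feasible, and their value is $-R_u(a_k)$ by \eqref{eq:identity}.

Now take any feasible point. From $|P_1-t|\le T\sigma$ and $t^2-2T|t|+2T^2\ge T^2$, we get
\begin{equation}\label{eq:lower}
f_2+R_u(t)\ge\sum_j(t-a_j)^2y_j^2+\sum_lh_l(t)e_l+T^2\sigma .
\end{equation}
Let $a_k$ be a node nearest to $t$, and put $\delta:=|t-a_k|$. Then $\delta\le|t|\le T$. Also $\delta\le|t-b_l|+1$, so $\delta^2\le2h_l(t)$ for every $l$. Furthermore,
\[
1-\|y\|^2-\sigma=\sum_l\|w_l\|_l^2\le2\sum_le_l+2R_u(t)\le2\sum_le_l+\frac14 .
\]
Hence the right side of \eqref{eq:lower} is at least
\[
\frac{\delta^2}4\Big(\|y\|^2+\sigma+2\sum_le_l\Big)\ge\frac{3\delta^2}{16}.
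\]
By Lemma~\ref{lm:interp} and Taylor's formula, $R_u(t)\le R_u(a_k)+\delta^2/8$. We conclude that $f_2\ge-R_u(a_k)+\delta^2/16$.

So at a minimizer $t=a_k$, where $k$ maximizes $R_u(a_k)=\|u\|^2+q_k(u)$, and the right side of \eqref{eq:lower} vanishes. This forces \eqref{eq:points}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\eta:=255/256$. The first player chooses $u\in\R^\nu$ and minimizes
\[
f_1:=u_1t+u_2(y_0-\eta).
\]
The second player solves \eqref{eq:second}. Part (1) has been checked. The first player is stationary exactly when $t=0$ and $y_0=\eta$, and then every $u$ is a best response.

Consider a complex Fritz John point, with multipliers $\lambda_0,\lambda_+,\lambda_-$ for the second player. Since $t=0$, stationarity in $t$ gives $\lambda_+=\lambda_-$. Since $y_0\ne0$ and $a_0=0$, stationarity in $y_0$ gives $\lambda_\pm=T\lambda_0$. So $\lambda_0\neq0$, and we may take $\lambda_0=1$. Both constraints are active, and the Lagrangian is $P_2-t^2-2\sum_lu^\top S_lw_l$. The other stationarity equations say that $y_j=0$ for $j\ge1$ and $w_l=u/h_l(0)$.

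Let $\iota(u)$ be the pair of strategies determined by $u$ in this way. At $\iota(u)$, the equation $P_1-t=0$ holds identically by \eqref{eq:interp}. The equation $\sigma=0$ reads $W(u)=1$, where $W:=W_0/(1-\eta^2)$. Conversely, all these points satisfy the KKT system with $\lambda_\pm=T$. This proves (2).

Every GNE is thus of the form $\iota(u)$ with $u$ real and $W(u)=1$. The labels $(0,\pm)$ show that $W_0(u)\ge\|u\|^2/4$. Hence $\|u\|^2\le4(1-\eta^2)\le1/32$. By Lemma~\ref{lm:select}, the second player uses a best response at $\iota(u)$ if and only if $q_k(u)\le q_0(u)=0$ for all $k$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The first case follows from Theorem~\ref{thm:alg}. For membership in $\ER$, use a GNE $x$ as the real witness. For given $x$, the existence of an improving deviation is a condition on boundedly many quadratic polynomials. Rewrite it as in Step 2 of Algorithm~\ref{ag:main}. Theorem~\ref{thm:gp} then decides it with polynomially many real operations.

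For hardness, take quadratic equations in a vector $v$, to be solved in the unit ball. Homogenize them with a variable $v_0$, split each into two inequalities, and add $\|v\|^2-v_0^2\le0$. The new system has a nonzero solution if and only if the original problem is solvable. By Theorem~\ref{thm:real}, this holds if and only if the associated game has a GNE. Assign \eqref{eq:second} to a player with $m_i'\ge2$, and $f_1$ to another player. Each remaining player minimizes the square of one unconstrained variable.
\end{proof}

The games of Theorem~\ref{thm:real} have mixed volume $O(n^2)$ by \eqref{eq:mv}. The next statement shows how far their equilibria can depart from this count.

\begin{corollary}\label{cor:univ}
The following hold for two-player quadratic games with two constraints in total.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{coNP}$, nonexistence of GNEs has no system of certificates that can be checked in time polynomial in $L$ and the mixed volume.
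\item For each $\nu\ge2$, some game with $O(\nu^2)$ variables has exactly $2^\nu$ GNEs. Another such game has GNEs, each of which generates a field of degree at least $2^{\nu-1}$ over $\mathbb Q$.
\item Let $X$ be a compact set defined by finitely many weak polynomial inequalities over $\mathbb Q$. Then some game has a set of GNEs homeomorphic to two disjoint copies of $X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Certificates as in (1) would place a coNP-hard problem in NP. For the first claim of (2), apply Theorem~\ref{thm:real} to the equations $u_j^2=u_1^2$. For the second, use $u_2^2=2u_1^2$ and $u_{j+1}^2=u_1u_j$ for $2\le j<\nu$. Nonzero real solutions exist, and each satisfies $(u_\nu/u_1)^{2^{\nu-1}}=2$.

For (3), introduce variables for monomials. This identifies $X$ with a set defined by quadratic inequalities inside a ball $\|v\|\le\rho$. Homogenize the inequalities and add $\|v\|^2\le\rho^2v_0^2$. The rays of the resulting cone form one copy of $X$ for each sign of $v_0$.
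\end{proof}

\begin{remark}
Hardness persists when both strategy sets are compact and convex. Let the first player choose $(u,\zeta)\in\R^\nu\times\R^r$ in the ball $\|u\|^2+\|\zeta\|^2\le1/32$. With $y':=(y_1,\dots,y_r)$, use the objectives
\[
\zeta^\top y'-\|u\|^2-\|\zeta\|^2\qquad\text{and}\qquad f_2-\zeta^\top y' .
\]
If $y'\ne0$, then the first player's best response has $\zeta^\top y'<0$, and the second player gains by replacing $y'$ with $-y'$. So $y'=0$ at an equilibrium, and the second player's KKT conditions give $\zeta=0$. By Lemma~\ref{lm:select}, an equilibrium exists exactly when some $u$ with $\|u\|^2=1/32$ satisfies all $q_k(u)\le0$.
\end{remark}

\section{The dimension of the Fritz John variety}\label{sc:dim}

The hard games above have a Fritz John variety of degree two and large dimension. We show that this dimension governs the exponent of the worst-case running time.

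\begin{theorem}\label{thm:dim}
Fix $m$. Consider a quadratic GNEP with at most $m$ constraints, given together with an integer $k\ge0$ that bounds the dimension of its complex Fritz John variety.
\begin{enumerate}
\item The existence of a GNE can be decided in time $L^{O(k+1)}$.
\item Suppose that $m\ge2$ and that the exponential time hypothesis holds. Then existence cannot be decided in time $\chi(k)L^{o(k)}$ for any computable function $\chi$.
\end{enumerate}
\end{theorem}

We use a simple parametrization of solutions of linear systems. Suppose that a real system $Mx=b$ has a solution space of dimension $d$. Then some set $J$ of $d$ coordinates determines the solutions. Let $D_J$ be the projection onto these coordinates. The matrix $M^\top M+D_J$ is invertible, and every solution satisfies
\begin{equation}\label{eq:chart}
x=(M^\top M+D_J)^{-1}(M^\top b+D_Jx).
\end{equation}
So $x$ is a rational function of $M$, $b$ and $d$ further numbers. The next lemma uses the diagonal perturbation of \cite{GP}.

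\begin{lemma}\label{lm:perturb}
Let $Q_1,\dots,Q_p$ be real symmetric $\nu\times\nu$ matrices whose forms have a common zero on the unit sphere. Put $Q_{p+1}:=0$, $D:=\operatorname{diag}(1,\dots,\nu)$ and
\[
M(\varepsilon,c):=c_0I+\sum_{j=1}^{p+1}c_j(Q_j+\varepsilon D^j).
\]
For every $\delta>0$ there are real $\varepsilon,c$ and a unit vector $Y\in\ker M(\varepsilon,c)$ such that $\dim\ker M(\varepsilon,c)\le p+1$ and $\sum_j(Y^\top Q_jY)^2<\delta$.
\end{lemma}

\begin{proof}
Consider the pairs $(\kappa,[c])\in\C\times\mathbb P^{p+1}$ for which $c_0I+\sum_jc_j(\kappa Q_j+D^j)$ has corank greater than $p+1$. They form a Zariski closed set, so its projection to $\C$ is Zariski closed. The projection misses $\kappa=0$, because a nonzero polynomial of degree at most $p+1$ has at most $p+1$ roots. Hence it is finite. Taking $\kappa=1/\varepsilon$, we see that $M(\varepsilon,c)$ has corank at most $p+1$ for all small $\varepsilon>0$ and all $c\ne0$.

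Let $Y^*$ be a common zero on the sphere. Minimize $\varepsilon Y^\top D^{p+1}Y$ over the unit vectors $Y$ at which the forms $Q_j+\varepsilon D^j$, $j\le p$, take the same values as at $Y^*$. The Fritz John conditions at a minimizer give $M(\varepsilon,c)Y=0$ for some $c\ne0$. Moreover, $|Y^\top Q_jY|\le\varepsilon\nu^j$, which is as small as we wish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
(1) Set $\lambda_{i,0}=1$ for players without constraints. At most $2m$ multipliers remain, and the stationarity equations in \eqref{eq:fj} form a linear system $M(\lambda)x=b(\lambda)$. Let $x^*$ be a GNE with real multipliers $\lambda$, and let $d$ be the dimension of the solution space. Intersect the complex solution space with the zero sets of the constraints that are active at $x^*$. The intersection contains $x^*$, so it has dimension at least $d-m$. It lies in the Fritz John variety, and therefore $d\le k+m$.

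By \eqref{eq:chart}, every GNE has the form $x=\psi_J(\zeta)$ with $\zeta\in\R^{k+3m}$. Here $\psi_J$ is one of $n^{O(k+1)}$ explicit rational maps of degree $n^{O(1)}$. It suffices to decide for each $J$ whether $\psi_J$ takes a value that is a GNE. Feasibility is a quantifier-free condition. So is optimality for the players without constraints, as in Step 0 of Algorithm~\ref{ag:main}.

For any other player, define $F$ as in Lemma~\ref{lm:short}. An improving point exists if and only if, for some $\rho>0$, a feasible $y$ satisfies $\rho F(y)+1\le0$ and $\|y\|^2\le\rho^2$. Turn the inequalities into equations with squared slack variables, and homogenize. A solution with zero homogenizing coordinate vanishes entirely, because of the ball constraint. So we obtain $p\le m+2$ forms $Q_j$, with coefficients polynomial in $(x,\rho)$, that have a common zero on the unit sphere exactly when such a $y$ exists.

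Apply \eqref{eq:chart} to $M(\varepsilon,c)Y=0$. For each of the $n^{O(1)}$ sets $J'$ of at most $p+1$ coordinates, this gives a rational map $Y_{J'}(x,\rho,\varepsilon,c,\vartheta)$, where $\vartheta\in\R^{p+1}$. An improving point exists if and only if
\[
\exists\rho>0\ \ \forall\delta>0\ \ \exists(\varepsilon,c,\vartheta):\ \ \bigvee_{J'}\Big[Y_{J'}\text{ is defined},\ \|Y_{J'}\|^2=1,\ \sum_j(Y_{J'}^\top Q_jY_{J'})^2<\delta\Big].
\]
Necessity is Lemma~\ref{lm:perturb}, and sufficiency follows from compactness of the sphere.

Negate this formula for each of the at most $m$ players concerned, substitute $x=\psi_J(\zeta)$, and clear denominators. We get a sentence with a first block of $k+3m$ variables and boundedly many other variables. It has $n^{O(1)}$ polynomials of degree $n^{O(1)}$, whose coefficients have bit length $L^{O(1)}$. They can be computed by interpolation in time $L^{O(k+1)}$. Theorem~\ref{thm:ren} decides the sentence in time $L^{O(k+1)}$.

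(2) Take a graph on the vertices $1,\dots,s$. In the variables $u_0,\dots,u_k$, impose
\begin{gather*}
(u_i-u_0)(u_i-su_0)\le0,\qquad (u_i-au_0)(u_i-(a+1)u_0)\ge0\quad(1\le a<s),\\
(u_i-au_0)^2+(u_j-bu_0)^2\ge u_0^2\quad(i<j,\ \ a,b\text{ equal or nonadjacent vertices}),
\end{gather*}
where $i,j\in\{1,\dots,k\}$. The first inequalities show that a nonzero solution has $u_0\ne0$. The system then says exactly that the ratios $u_i/u_0$ are the vertices of a $k$-clique. Theorem~\ref{thm:real} produces in polynomial time a game with two constraints and a Fritz John variety of dimension $k$, which has a GNE if and only if the graph has a $k$-clique. Under the exponential time hypothesis, the clique problem cannot be solved in time $\chi(k)s^{o(k)}$ \cite{CHKX}.
\end{proof}

\section{Conclusions and discussions}

For quadratic GNEPs with a fixed number of constraints, the completeness question of \cite{LT} has two different answers. If each player is convex or has at most one quadratic constraint, then nonexistence and completeness can be established in polynomial time for all data. One nonconvex player with two quadratic constraints makes existence $\ER$-complete, although the mixed volume stays polynomial.

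Neither standing assumption of Theorem~\ref{thm:alg} can be dropped unless $\mathrm P=\ER$. If $m$ is not fixed, then many players with constant objectives can each impose one quadratic equation. If cubic objectives are allowed, then one unconstrained player with objective $\sum_jx_{i,j}q_j(x_{-i})$ imposes all the equations $q_j=0$.

Algorithm~\ref{ag:main} is a complexity result, and we have not implemented it. Its exponent grows quickly with $m$, since a certificate is introduced for every face of each player's polyhedron. We do not know whether time $L^{O(m)}$, with an absolute constant, is possible. It would also be useful to compute the witnesses of Lemma~\ref{lm:witness} by numerical continuation.

\begin{thebibliography}{99}

\bibitem{AL} A.~Agrachev and A.~Lerario, Systems of quadratic inequalities, \emph{Proc. Lond. Math. Soc.} 105 (2012), 622--660.

\bibitem{Bar} A.~Barvinok, Feasibility testing for systems of real quadratic equations, \emph{Discrete Comput. Geom.} 10 (1993), 1--13.

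\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BBZ} A.~Ben-Tal, A.~Ben-Israel and S.~Zlobec, Characterization of optimality in convex programming without a constraint qualification, \emph{J. Optim. Theory Appl.} 20 (1976), 417--437.

\bibitem{Bie} D.~Bienstock, A note on polynomial solvability of the CDT problem, \emph{SIAM J. Optim.} 26 (2016), 488--498.

\bibitem{BM} D.~Bienstock and A.~Michalka, Polynomial solvability of variants of the trust-region subproblem, \emph{Proc. SODA} (2014), 380--390.

\bibitem{CHKX} J.~Chen, X.~Huang, I.~Kanj and G.~Xia, Strong computational lower bounds via parameterized complexity, \emph{J. Comput. System Sci.} 72 (2006), 1346--1367.

\bibitem{CNTZ} J.~Choi, J.~Nie, X.~Tang and S.~Zhong, Generalized Nash equilibrium problems with quasi-linear constraints, arXiv:2405.03926.

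\bibitem{Dat} R.~Datta, Universality of Nash equilibria, \emph{Math. Oper. Res.} 28 (2003), 424--432.

\bibitem{EHM} J.~Erickson, I.~van der Hoog and T.~Miltzow, Smoothing the gap between NP and $\ER$, \emph{Proc. FOCS} (2020), 1022--1033.

\bibitem{FK} F.~Facchinei and C.~Kanzow, Generalized Nash equilibrium problems, \emph{Ann. Oper. Res.} 175 (2010), 177--211.

\bibitem{GP} D.~Grigoriev and D.~Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, \emph{Comput. Complexity} 14 (2005), 20--52.

\bibitem{LR} P.~Lancaster and L.~Rodman, Canonical forms for Hermitian matrix pairs under strict equivalence and congruence, \emph{SIAM Rev.} 47 (2005), 407--443.

\bibitem{LT} K.~Lee and X.~Tang, On the polyhedral homotopy method for solving generalized Nash equilibrium problems of polynomials, arXiv:2208.03931.

\bibitem{NRT} J.~Nie, K.~Ranestad and X.~Tang, Algebraic degrees of generalized Nash equilibrium problems, arXiv:2208.00357.

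\bibitem{NT} J.~Nie and X.~Tang, Nash equilibrium problems of polynomials, arXiv:2006.09490.

\bibitem{NTZ} J.~Nie, X.~Tang and S.~Zhong, Rational generalized Nash equilibrium problems, arXiv:2110.12120.

\bibitem{PT} I.~P\'olik and T.~Terlaky, A survey of the S-lemma, \emph{SIAM Rev.} 49 (2007), 371--418.

\bibitem{Ren} J.~Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, \emph{J. Symbolic Comput.} 13 (1992), 255--299.

\bibitem{Roc} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sch} M.~Schaefer, Realizability of graphs and linkages, in \emph{Thirty Essays on Geometric Graph Theory}, Springer, 2013, 461--482.

\bibitem{SS} M.~Schaefer and D.~\v Stefankovi\v c, Fixed points, Nash equilibria, and the existential theory of the reals, \emph{Theory Comput. Syst.} 60 (2017), 172--193.

\bibitem{Local} Second-order optimality conditions and local solutions for generalized Nash equilibrium problems of polynomials, preprint, arXiv:2612.35080.

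\bibitem{XWS} Y.~Xia, S.~Wang and R.-L.~Sheu, S-lemma with equality and its applications, \emph{Math. Program.} 156 (2016), 513--547.

\bibitem{Yuan} Y.~Yuan, On a subproblem of trust region algorithms for constrained optimization, \emph{Math. Program.} 47 (1990), 53--63.

\end{thebibliography}

\end{document}
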